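\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newcommand{\E}{\mathbf{E}}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\one}{\mathbf{1}}
\begin{document}

\title{Necessary and Sufficient Conditions for a Homogeneity Test of High-Dimensional Covariance Matrices for Stationary Processes under Non-normality}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine when the modified $M$ test of Qayed and Han for the equality of $k$ covariance matrices keeps its normal-theory null distribution. For stationary observations of dimension $p$ with $r>2$ moments and fixed $k$, the $\chi^2_{k-1}$ limit was known for $p\ge c\,n_{\max}^{3r/(r-2)}$. We show that $p\to\infty$ suffices if $r\ge4$. If $r<4$, the exact condition is $p\ge c\,n_2^{(4-r)/(2r-4)}$, where $n_2$ is the second largest sample size. We also give a necessary and sufficient condition for uniform validity when $k$ grows at an arbitrary rate, the samples are arbitrarily unbalanced, and the dependence decays more slowly than was previously allowed.
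\end{abstract}

\section{Introduction}

Covariance estimates from different groups are pooled in multivariate analysis of variance, in discriminant analysis and in longitudinal studies, so one needs to check that the groups share a covariance matrix. The classical checks of Bartlett (1937) and Box (1949) are calibrated for normal data. Box (1953) showed that Bartlett's test has the wrong limiting level when the kurtosis is not normal; see Tonda and Wakaki (2003) for an expansion. When each observation is a long time series, Box's statistic is not even defined, because the sample covariance matrices are singular.

Consider $k\ge2$ populations with $p\times p$ covariance matrices $\Sigma_i$, sample sizes $n_1\ge\dots\ge n_k$, and the hypotheses
\begin{equation}\label{H}
H_0:\Sigma_1=\dots=\Sigma_k=\Sigma\qquad vs\qquad H_1:\ H_0\text{ is false}.
\end{equation}
Schott (2007), Srivastava and Yanagihara (2010) and Ahmad (2018) proposed trace-based tests for large $p$. Dette and D\"ornemann (2020) and Guo and Qi (2021) studied the likelihood ratio test with growing $k$ for normal data, and D\"ornemann (2022) removed normality; that test needs $p<n_k$. Mei, Wang and Yao (2024) gave further many-sample tests. He et al.\ (2021) found necessary and sufficient conditions on the dimension for the chi-square approximation of several likelihood ratio tests under normality.

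This paper is motivated by the modified $M$ test $L_k$ of Qayed and Han (2020), which replaces each determinant in Box's statistic by the sum of the matrix entries. Their main result, Theorem 3.2, gives $L_k\Rightarrow\chi^2_{k-1}$ for fixed $k$ and stationary processes with $r>2$ moments, provided that
\begin{equation}\label{old}
p\ge c\,n_1^{3r/(r-2)}.
\end{equation}
(The exponent is misprinted in their statement; (\ref{old}) is the condition in their introduction and proof.) Thus $p$ must exceed the cube of the largest sample size, however light the tails are. We know of no later improvement of (\ref{old}).

We replace (\ref{old}) by a necessary and sufficient condition, with no restriction on $k$ or on the ratios of the sample sizes. Qayed and Han couple each row sum with a Brownian motion. We instead compare expectations of smooth functions, so that the second-order terms cancel exactly and the third-order terms nearly cancel by symmetry.

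Section 2 describes the processes and the test. Section 3 states the results, with examples, and Section 4 concludes. All proofs are in the Appendix.

\section{The stationary processes and the modified $M$ test}

Let $\varepsilon_j$, $j\in\mathbb Z$, be i.i.d., and let
\[
X_j=G(\dots,\varepsilon_{j-1},\varepsilon_j,\varepsilon_{j+1},\dots),\qquad \E X_j=0,\quad \E|X_j|^r<\infty,\quad r>2.
\]
Let $X_j^*$ be $X_j$ with $\varepsilon_0$ replaced by an independent copy. Following Wu (2005), put $\delta(j)=\|X_j-X_j^*\|_r$ and $\Theta(m)=\sum_{|j|\ge m}\delta(j)$. Write $\mathbb S_p=X_1+\dots+X_p$ and $\sigma_p^2=\E\mathbb S_p^2/p$. We denote by $\mathcal G_p$ the class of such processes for which $\sigma_p>0$ and
\begin{equation}\label{class}
\Theta(m)\le K\sigma_p(1+m)^{-\beta},\qquad m\ge0.
\end{equation}
Throughout, $r$, $\beta$ and $K$ are fixed, with
\begin{equation}\label{beta}
\beta>0\ \text{ if } r\ge4,\qquad \beta>\tfrac12-\tfrac1r\ \text{ if } 2<r<4.
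\end{equation}
We take $K$ larger than a constant depending only on $(r,\beta)$. This matters only for necessity, where it ensures that $\mathcal G_p$ contains our examples.

Qayed and Han call a process G-stationary if it satisfies the conditions of Theorem 2.1 of Berkes, Liu and Wu (2014). Condition (2.6) there implies $\min_l\{\Theta(l)+l/x_j^2\}=o(1/x_j)$ for $x_j=3^{j(1/2-1/r)}$. For large $j$ the minimizer has $l\le x_j$ and $\Theta(l)\le1/x_j$, so $\Theta(m)=O(1/m)$. Their normalization also requires $\sigma^2=\lim\sigma_p^2>0$. Hence their processes satisfy (\ref{class}) with $\beta=1$, for some $K$ and all large $p$.

From population $i$ we observe $n_i$ independent copies of $(X_1^{(i)},\dots,X_p^{(i)})$. The $k$ samples are independent and may have different laws. Let $\mathbf S_i$ be the sample covariance matrices, $\one=(1,\dots,1)$, $\hat S_i=\one\mathbf S_i\one^T$, $\nu_i=n_i-1$ and $\nu_\bullet=\sum_i\nu_i$. The modified $M$ statistic and Bartlett's scale factor $\rho$ are given by
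\[
L_k=\nu_\bullet\log\Big(\sum_{i=1}^k\frac{\nu_i\hat S_i}{\nu_\bullet}\Big)-\sum_{i=1}^k\nu_i\log\hat S_i,
\qquad
\frac1\rho=1+\frac{\sum_i\nu_i^{-1}-\nu_\bullet^{-1}}{3(k-1)}.
\]
We set $L_k=\infty$ if some $\hat S_i=0$. Let $L_k^\circ$ be the same statistic with independent variables $\chi^2_{\nu_i}/\nu_i$ in place of the $\hat S_i$. Its law is the exact null law for normal data and depends only on the sample sizes.

\section{Main results}

Let $Z\sim N(0,1)$ and $s=\min(r,4)$. Define
\[
\omega_p=\begin{cases}p^{-\beta},&\beta<1,\\ p^{-1}\log p,&\beta=1,\\ p^{-1},&\beta>1,\end{cases}
\qquad
\pi_p=\begin{cases}p^{1-r/2},&r<4,\\ \omega_p,&r\ge4.\end{cases}
\]
For $B\ge1$ and $f\in C^7(\mathbb R)$ put
\[
\eta(B)=\omega_p+\pi_pB^{2-s/2},\qquad [f]_B=\max_{2\le j\le7}B^{j/2-2}\|f^{(j)}\|_\infty.
\]
The first theorem is auxiliary and concerns a single row sum.

\medskip\noindent
\textbf{Theorem 3.1.} \textit{Let $p\ge3$, $X\in\mathcal G_p$ and $Y=\mathbb S_p/(\sigma_p\sqrt p)$. There is $C=C(r,\beta,K)$ such that the following hold.}

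\textit{(i) $Y=U+R$ with $\|U\|_6\le C$ and $\E|R|^s\le C\pi_p$. If $r<4$ and the process is fixed with $\sigma^2>0$, then $\E|R|^r=o(\pi_p)$ as $p\to\infty$.}

\textit{(ii) For each $B\ge1$ there is a number $\kappa$ with $\kappa^2\le C\eta(B)$ such that, for all $f$ with $[f]_B<\infty$,}
\[
|\E f(Y)-\E f(Z)-\kappa\,\E f'''(Z)|\le C\eta(B)[f]_B.
\]

\noindent
\textbf{Remark 3.1.} Related estimates in ideal metrics are due to Dedecker, Merlev\`ede and Rio (2009), and Edgeworth expansions for stationary processes to Jirak, Wu and Zhao (2021). The form above records the dependence on $B$, which determines the threshold below. The proof uses Lindeberg's replacement method, the expansion over nested dependency neighbourhoods from Stein's method (Rinott and Rotar, 2003; Fang, 2019), and a scale-by-scale argument like that behind the Nagaev inequalities of Liu, Xiao and Wu (2013).

\medskip
From now on, limits are taken along an arbitrary sequence of designs $(k,n_1,\dots,n_k,p)$ with $k\ge2$, $n_1\ge\dots\ge n_k\to\infty$ and $p\to\infty$. We write $d_K$ for the Kolmogorov distance, and $\sup_{H_0}$ for the supremum over all $k$-tuples of processes in $\mathcal G_p$ satisfying $H_0$. The main theorem is the following.

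\medskip\noindent
\textbf{Theorem 3.2.} \textit{We have $\sup_{H_0}d_K(L_k,L_k^\circ)\to0$ if and only if}
\begin{equation}\label{main}
\begin{gathered}
\sqrt k\,\omega_p\to0\quad\textit{and, in case } r<4,\\
\frac1{\sqrt k\;p^{r/2-1}}\sum_{i=2}^k\big\{\nu_i\min(\nu_i,\sqrt k)\big\}^{1-r/4}\to0.
\end{gathered}
\end{equation}

The largest sample size does not appear in (\ref{main}). The range of validity of the chi-square critical values follows.

\medskip\noindent
\textbf{Corollary 3.1.} \textit{(i) $\sup_{H_0}d_K(L_k,\chi^2_{k-1})\to0$ if and only if (\ref{main}) holds and $\sum_i\nu_i^{-1}=o(\sqrt k)$.}

\textit{(ii) $\sup_{H_0}d_K(\rho L_k,\chi^2_{k-1})\to0$ if and only if (\ref{main}) holds and $\sum_i\nu_i^{-3}=o(\sqrt k)$.}

\medskip\noindent
\textbf{Example 1.} Let all $n_i=n$ and $\beta>1$. If $r\ge4$, the chi-square approximation is uniformly valid for $L_k$ exactly when $k=o(\min(p^2,n^2))$, and for $\rho L_k$ exactly when $k=o(\min(p^2,n^6))$. If $r=3$, condition (\ref{main}) reads $\min(kn,k^{5/4}n^{1/2})=o(p)$.

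\medskip
In the setting of Qayed and Han, $k$ and the processes are fixed. The boundary rate is then also admissible.

\medskip\noindent
\textbf{Corollary 3.2.} \textit{Fix $k$, and fix $k$ processes with $\Theta(m)=O(m^{-\beta})$ and $\sigma^2>0$ that satisfy $H_0$. If $r\ge4$, then $L_k\Rightarrow\chi^2_{k-1}$. If $2<r<4$, the same holds provided that}
\begin{equation}\label{fixed}
\liminf\; p\big/n_2^{(4-r)/(2r-4)}>0.
\end{equation}
\textit{Conversely, let $2<r<4$ and suppose that (\ref{fixed}) fails. Then there are $k$ fixed i.i.d.\ sequences with finite $r$th moments and equal positive variances for which $L_k\to\infty$ in probability along a subsequence of the designs.}

\medskip\noindent
\textbf{Example 2.} For fixed $k$, the required orders of $p$ compare as follows.
\begin{center}
\begin{tabular}{|l|c|c|c|c|}\hline
 & $r=5/2$ & $r=3$ & $r=4$ & $r=8$\\\hline
Condition (\ref{old}) & $n_1^{15}$ & $n_1^{9}$ & $n_1^{6}$ & $n_1^{4}$\\
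Corollary 3.2 & $n_2^{3/2}$ & $n_2^{1/2}$ & any $p\to\infty$ & any $p\to\infty$\\\hline
\end{tabular}
\end{center}

\noindent
\textbf{Remark 3.2.} Corollary 3.1 of Qayed and Han applies the test to blocks of $n_k-1$ consecutive coordinates. Such a block has dimension $n_k-1$, whatever $p$ is. For comparable sample sizes, our Corollary 3.2 shows that its statistic has the limit $\chi^2_{k-1}$ for all their processes if and only if $r\ge8/3$. Their corollary therefore needs this restriction.

\section{Concluding remarks}

Condition (\ref{main}) describes exactly when the modified $M$ test can be calibrated as if the data were normal. Its first part controls the kurtosis of the row sums, accumulated over the $k$ groups. Its second part controls rare large observations. Necessity refers to the worst case over the class, and a particular process, such as a Gaussian one, may need less.

We have not treated $r<4$ with $\beta\le1/2-1/r$; every G-stationary process is covered without this case. The proofs use $H_0$ only through the equality of the numbers $\one\Sigma_i\one^T$. Under (\ref{main}), the test therefore has no asymptotic power beyond its level against alternatives in $\mathcal G_p$ for which these numbers agree.

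\section{Appendix}
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

Constants $c,C>0$ do not depend on the design or on the process in $\mathcal G_p$. For independent centred $\xi_l$ we use the inequalities of Rosenthal and of von Bahr and Esseen:
\begin{align*}
\E\Big|\sum\xi_l\Big|^j&\le C_j\Big\{\Big(\sum\E\xi_l^2\Big)^{j/2}+\sum\E|\xi_l|^j\Big\},&& j\ge2,\\
\E\Big|\sum\xi_l\Big|^j&\le2\sum\E|\xi_l|^j,&&1\le j\le2.
\end{align*}
For martingale differences we use Burkholder's inequality $\|\sum\xi_l\|_s^2\le C\sum\|\xi_l\|_s^2$.

\subsection*{A.1. Proof of Theorem 3.1}

Here $m$ ranges over $1,2,4,\dots$ and $u_m=\min(m/p,1)$. We have
\begin{equation}\label{sums}
\sum_mu_mm^{-\beta}\le C\omega_p,\qquad \sum_mu_m^{1/2-1/s}m^{-\beta}\le C\pi_p^{1/s}.
\end{equation}
The first bound is a sum of geometric series. The second follows from (\ref{beta}) if $r<4$, and from the first and H\"older's inequality if $r\ge4$.

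\medskip\noindent\textit{Step 1: an orthogonal decomposition.}
Let $\E_A$ be conditional expectation given $(\varepsilon_j)_{j\in A}$, so that $\E_A\E_{A'}=\E_{A\cap A'}$. Put
\[
P_j=\E_{(-\infty,j]}-\E_{(-\infty,j-1]},\qquad P'_i=\E_{[i,\infty)}-\E_{[i+1,\infty)}.
\]
Each family consists of mutually orthogonal projections that sum to the identity on centred variables in $L^2$. The two families commute, and $P_i'P_j=0$ for $i>j$. By Jensen's inequality, $\|P_jX_t\|_r$ and $\|P'_jX_t\|_r$ are at most $\delta(t-j)$. Write $P_J=\sum_{j\in J}P_j$ and $P'_I=\sum_{i\in I}P'_i$.

Call the integer intervals $I=[am,(a+1)m)$ and $J=[a'm,(a'+1)m)$ a pair of scale $m$ if $a'-a\ge2$ and their dyadic parents are adjacent, or if $m=1$ and $a'-a\in\{0,1\}$. Then $a'-a\le3$, and the sets $I\times J$ partition $\{(i,j):i\le j\}$. Hence $Y$ is the sum of the centred, orthogonal \emph{pieces}
\[
\xi=P'_IP_JY.
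\]
A piece depends only on the innovations in its \emph{support} $[\min I,\max J]$, which has length at most $4m$. The pieces of one scale therefore split into at most 16 families, each consisting of independent variables.

Let $S'$ be the sum of those $X_t$, $1\le t\le p$, with ${\rm dist}(t,J)\ge\lfloor m/2\rfloor$. The inequalities of Burkholder and Minkowski give
\[
\|P_JS'\|_s\le C\sum_{|h|\ge\lfloor m/2\rfloor}\delta(h)\,\big|(J+h)\cap[1,p]\big|^{1/2}.
\]
The remaining $t$ have ${\rm dist}(t,I)\ge\lfloor m/2\rfloor$, so $P_I'(\mathbb S_p-S')$ obeys the same bound with $I$ in place of $J$. Both $P_I'$ and $P_J$ have norm at most 2 on $L^s$. For each $h$, the intersection has at most $pu_m$ points and is nonempty for at most $3/u_m$ dyadic intervals of length $m$. By (\ref{class}), the pieces of scale $m$ satisfy
\begin{equation}\label{piece}
\sup_\xi\|\xi\|_s\le Cu_m^{1/2}m^{-\beta},\qquad\sum_\xi\|\xi\|_s\le Cu_m^{-1/2}m^{-\beta}.
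\end{equation}

\noindent\textit{Step 2: truncation.}
Let $D$ be a linear combination, with coefficients in $[0,1]$, of pieces of scale at most $m$ supported in one interval of length $28m$, and put $u=u_m$. We also allow $D=Y$ with $u=1$. We claim that
\begin{equation}\label{split}
D=U+R,\qquad \|D\|_2+\|U\|_6\le Cu^{1/2},\qquad \E|R|^s\le Cu\pi_p.
\end{equation}
In the first case $D$ has at most $Cm/m'$ pieces of scale $m'$. So in both cases (\ref{piece}) shows that the pieces of scale $m'$ in $D$ satisfy $\sum\|\xi\|_s^2\le Cv^2$ and $\sum\|\xi\|_s^s\le Ch^s$, where
\[
v=u^{1/2}m'^{-\beta},\qquad h=u^{1/s}u_{m'}^{1/2-1/s}m'^{-\beta}\le v.
\]
Split each piece into $\xi1_{\{|\xi|\le h\}}$ and $\xi1_{\{|\xi|>h\}}$, and centre both parts. Note that
\[
\sum\E\xi^61_{\{|\xi|\le h\}}\le Ch^6,\qquad \sum\E\xi^21_{\{|\xi|>h\}}\le Ch^2.
\]
Apply Rosenthal's inequality in each independent family. The first parts contribute at most $Cv$ in $L^6$, and the second parts at most $Ch$ in $L^s$. Summing over $m'$ and using (\ref{sums}) proves (\ref{split}), and with it the first assertion of (i).

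Now let the process be fixed, $r<4$ and $D=Y$. For fixed $m'$ we have $\sigma_p\sqrt p\,|\xi|\le\sum_{t\in\mathbb Z}|P_I'P_JX_t|$. The right side is in $L^r$ and has one of at most four laws, none depending on $p$. Since $h\sqrt p\to\infty$, we get $\sup_\xi\|\xi1_{\{|\xi|>h\}}\|_r=o(p^{-1/2})$. By the second bound in (\ref{piece}), $\sum\E|\xi|^r1_{\{|\xi|>h\}}=o(h^r)$. This scale therefore contributes $o(\pi_p^{1/r})$ to $\|R\|_r$. Its contribution is always at most $C\pi_p^{1/r}m'^{1/2-1/r-\beta}$, so dominated convergence completes (i).

\medskip\noindent\textit{Step 3: replacement.}
Put $b=\sqrt B$ and $\eta=\eta(B)$, and assume $[f]_B\le1$. It suffices to prove (ii), with uniform constants, for a finite sum of pieces plus an independent centred normal variable that brings the variance to 1. Indeed, such sums converge to $Y$ in $L^2$, $f''$ is bounded, and the numbers $\kappa$ converge along a subsequence.

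Replace the pieces one at a time, in order of decreasing scale. A piece $\xi$ of scale $m$ is replaced by an independent $\zeta\sim N(0,\E\xi^2)$ along the path $\theta\xi+\sqrt{1-\theta^2}\zeta$, $0\le\theta\le1$. Let $W$ be the whole sum at this stage. By orthogonality $\E W^2=1$, and the final sum is standard normal. Gaussian integration by parts gives
\[
\frac d{d\theta}\E f(W)=\E\xi f'(W)-\theta\,\E\xi^2\,\E f''(W).
\]
For $j=1,2,3$, let $D_j$ be the sum of the unreplaced pieces, including $\theta\xi$, whose supports are within distance $4(j-1)m$ of the support of $\xi$. All unreplaced pieces have scale at most $m$. Hence $W-D_j$ is independent of $(\xi,D_1,\dots,D_{j-1})$, and (\ref{split}) applies to $D_j$. Also $\E\xi D_1=\theta\E\xi^2$. With an independent $\vartheta$ uniform on $[0,1]$, we obtain
\begin{equation}\label{der}
\frac d{d\theta}\E f(W)=\E[\xi D_1f''(W-\vartheta D_1)]-\E[\xi D_1]\,\E f''(W).
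\end{equation}

Let $\tau(x)=\max(-b,\min(x,b))$ and $V_0=|D_1|+|D_2|+|D_3|$. Since $\|f^{(j)}\|_\infty\le b^{4-j}$ for $j=2,3,4$,
\begin{align*}
|f''(y+x)-f''(y)-\tau(x)f'''(y)|&\le3(|x|\wedge b)^2,\\
|f'''(y+x)-f'''(y)|&\le2(|x|\wedge b).
\end{align*}
Thus, for $x=\vartheta D_1$ and for $x=0$,
\[
f''(W-x)=f''(W-D_2)+\tau(D_2-x)f'''(W-D_3)+O((V_0\wedge b)^2).
\]
Moreover $\E f'''(W-D_3)=\E f'''(W)+O(\E(V_0\wedge b))$. Insert these expansions in (\ref{der}). By independence the terms in $f''(W-D_2)$ cancel, leaving
\begin{equation}\label{local}
\frac d{d\theta}\E f(W)=\kappa_{\xi,\theta}\,\E f'''(W)+O(e_{\xi,\theta}),\qquad e_{\xi,\theta}=\E[|\xi|V(V\wedge b)^2].
\end{equation}
Here $V=V_0+V_0'$, where $V_0'$ is a copy of $V_0$ independent of everything else, and
\[
\kappa_{\xi,\theta}=\E[\xi D_1\tau(D_2-\vartheta D_1)]-\E[\xi D_1]\,\E\tau(D_2).
\]
By the Cauchy--Schwarz inequality, $|\kappa_{\xi,\theta}|\le2(e_{\xi,\theta}\,\E|\xi|V)^{1/2}$.

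If $0\le x\le x_1+x_2$ with $x_1,x_2\ge0$, then $x(x\wedge b)^2\le C(x_1^3+b^{4-s}x_2^{s-1})$. So (\ref{split}) and H\"older's inequality give
\[
e_{\xi,\theta}\le C\|\xi\|_s\{u_m^{3/2}+b^{4-s}(u_m\pi_p)^{1-1/s}\},\qquad \E|\xi|V\le C\|\xi\|_su_m^{1/2}.
\]
Summing with (\ref{piece}) and (\ref{sums}), we find
\[
\sum_\xi\sup_\theta e_{\xi,\theta}\le C\eta,\qquad\sum_\xi\sup_\theta|\kappa_{\xi,\theta}|\le C\sqrt\eta.
\]

Formula (\ref{local}) used only derivatives of orders 2 to 4, so it also applies to $f'''$, whose third derivative is bounded by 1. Integrating it from any intermediate $W$ to the final sum gives $|\E f'''(W)-\E f'''(Z)|\le C(\sqrt\eta+\eta)$. This difference is also at most 2, because $f'''$ is 1-Lipschitz. Hence it is at most $C\sqrt\eta$. We may therefore replace $\E f'''(W)$ by $\E f'''(Z)$ in (\ref{local}) at a total cost of $C\eta$. This proves (ii) with $\kappa=\sum_\xi\int_0^1\kappa_{\xi,\theta}\,d\theta$. \hfill$\square$

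\subsection*{A.2. Notation and two lemmas}

Let $Y_{il}$, $1\le l\le n_i$, be the standardized row sums of sample $i$. For a vector $y$ let $Q(y)=\sum_l(y_l-\bar y)^2$. Put $\psi(x)=x-1-\log x$ and
\[
Q_i=Q(Y_{i1},\dots,Y_{in_i}),\quad v_i=Q_i/\nu_i,\quad \bar v=\sum_iQ_i/\nu_\bullet,\quad T_i=\nu_i\psi(v_i).
\]
Under $H_0$ all groups have the same standardization, so
\begin{equation}\label{rep}
L_k=\sum_{i=1}^kT_i-\nu_\bullet\psi(\bar v)=\min_{v>0}\sum_{i=1}^k\nu_i\psi(v_i/v).
\end{equation}
We also put
\[
M=\sqrt k,\quad B_i=\{\nu_i(\nu_i\wedge M)\}^{1/2},\quad\eta_i=\eta(B_i),\quad\Lambda=M^{-1}\sum_{i\ge2}\eta_i.
\]
Condition (\ref{main}) is equivalent to $\Lambda\to0$.

For normal data write $T_i^\circ$ for $T_i$. Stirling's formula shows that its moment generating function converges near zero to that of $\chi_1^2$ as $\nu_i\to\infty$. The expansion of the digamma function gives
\begin{equation}\label{mean}
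\E T_i^\circ=\nu_i\Big\{\log\frac{\nu_i}2-\frac{\Gamma'}{\Gamma}\Big(\frac{\nu_i}2\Big)\Big\}=1+\frac1{3\nu_i}-\frac2{15\nu_i^3}+O(\nu_i^{-5}).
\end{equation}
Let $\mu=\sum_{i\ge2}\E T_i^\circ$ and $\Xi=(\sum_{i\ge2}T_i-\mu)/M$, and let $\Xi^\circ$ be $\Xi$ for normal data. By (\ref{rep}), $L_k^\circ$ has mean $\mu+O(1)$ and variance $O(k)$. If $k\to\infty$, Taylor's formula gives
\begin{equation}\label{gauss}
\E e^{-z\Xi^\circ}\to e^{z^2},\qquad z>0.
\end{equation}

The two lemmas concern one group, and we drop its index. Fix $z>0$ and a smooth $\gamma:\mathbb R\to[0,1]$ equal to 0 on $(-\infty,1/2]$ and to 1 on $[1,\infty)$. Define
\begin{gather*}
\phi(q)=\nu\psi(q/\nu)/M,\qquad\Phi(q)=\gamma(kq/\nu)e^{-z\phi(q)},\qquad F(y)=\Phi(Q(y)),\\
w_0(q)=1+\min(\nu/q,k),\qquad w(q)=w_0(q)\{1+(\nu-q)_+/B\}.
\end{gather*}

\noindent
\textbf{Lemma A.1.} \textit{With $B(q)=B+(q-\nu)_+$,}
\begin{equation}\label{Phi}
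|\Phi^{(j)}(q)|\le C_j\frac B{M\nu}B(q)^{1-j}w_0(q)^{j+1},\qquad j\ge1.
\end{equation}
\textit{Select one or two coordinates of $y\in\mathbb R^n$, and let $Q'$ be $Q$ of the remaining coordinates. Every partial derivative of order $j\ge2$ in the selected coordinates satisfies}
\begin{equation}\label{F}
|\partial^jF(y)|\le C_j\frac{B^{2-j/2}}{M\nu}w(Q')^{j+1}.
\end{equation}

\noindent\textit{Proof.} First omit the factor $\gamma$. Suppose $\nu\ge M$, so that $B^2=M\nu$ and $M\le B\le\nu$. With $t=|q-\nu|/B$,
\[
\phi\ge c(t-1),\qquad|\phi'|=\frac{\nu t}{qB},\qquad|\phi^{(j)}|\le C_j\Big(\frac\nu{qB}\Big)^j\quad(j\ge2).
\]
Suppose instead $\nu<M$, so that $B=\nu$ and $B(q)=q\vee\nu$. Then
\[
B(q)/M\le C(1+\phi),\qquad|\phi^{(j)}|\le C_jM^{-1}B(q)^{1-j}(1+\nu/q)^j\quad(j\ge1).
\]
The factor $e^{-z\phi}$ absorbs powers of $1+t$ in the first case and of $B(q)/M$ in the second. In both cases the chain rule gives (\ref{Phi}) for $e^{-z\phi}$, with $(1+\nu/q)^j$ as the last factor.

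On the support of $\Phi$ we have $\nu/q\le2k$. The $j$th derivative of $\gamma(kq/\nu)$ is $O((k/\nu)^j)$ and vanishes unless $\nu/q\ge k$. Moreover, $(k/\nu)^j$ is at most both $k^jB^{-j}$ and $k^{j+1}B^{2-j}/(M\nu)$. Leibniz's rule proves (\ref{Phi}).

In a selected coordinate, $|\partial_lQ|=2|y_l-\bar y|\le2(Q-Q')^{1/2}$. The second derivatives of $Q$ are constants bounded by 2. Hence
\[
|\partial^jF|\le C_j\sum_{j/2\le h\le j}|\Phi^{(h)}(Q)|(Q-Q')^{h-j/2}.
\]
Now use (\ref{Phi}) together with $Q-Q'\le B(Q)\{1+(\nu-Q')_+/B\}$, $w_0(Q)\le w_0(Q')$ and $B(Q)^{1-j/2}\le B^{1-j/2}$. \hfill$\square$

\medskip\noindent
\textbf{Lemma A.2.} \textit{Let $k,n\to\infty$. Let $Q'$ be $Q$ of $n'\in\{n-2,n-1,n\}$ independent variables $Y_l$ with mean 0 and variance 1. Suppose that, for fixed $c_0,C_0>0$ and all $t>0$,}
\begin{equation}\label{hyp}
\E\min(Y_l^4,BY_l^2)\le C_0M,\qquad\sup_x\PP(|Y_l-x|\le t)\le C_0(t+k^{-c_0}).
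\end{equation}
\textit{Then, uniformly, $\PP(Q'\le\nu/k)=O(k^{-2})$ and $\E w(Q')^j=O(1)$ for each fixed $j$.}

\medskip\noindent\textit{Proof.} Form $h=\lfloor n'/2\rfloor\ge\nu/4$ disjoint pairs. Their squared differences sum to at most $2Q'$. If $Q'\le t\nu$, at least half of the differences are thus at most $4\sqrt t$ in absolute value. For a small constant $t_0$ and $1/k\le t\le t_0$, it follows that
\[
\PP(Q'\le t\nu)\le2^h\{C_0(4\sqrt t+k^{-c_0})\}^{h/2}\le t^{c\nu}.
\]
Since $\nu\to\infty$, this proves the first assertion and bounds every moment of $w_0(Q')$.

It remains to bound the moments of $(\nu-Q')_+/B$. This variable is at most 1 if $\nu<M$. If $\nu\ge M$, let $\hat Y_l$ be $Y_l$ clipped to $[-\sqrt B,\sqrt B]$. Since $M=B^2/\nu$, (\ref{hyp}) gives
\[
\E\hat Y_l^4\le CB^2/\nu,\qquad1-\E\hat Y_l^2\le CB/\nu,\qquad|\E\hat Y_l|\le C\sqrt B/\nu.
\]
Clipping does not increase pairwise distances, so $Q'\ge\sum\hat Y_l^2-(\sum\hat Y_l)^2/n'$. Rosenthal's inequality gives $\|\sum\hat Y_l^2-\nu\|_j\le C_jB$ and $\|\sum\hat Y_l\|_{2j}\le C_j\sqrt\nu$. Hence $\|(\nu-Q')_+\|_j\le C_jB$. \hfill$\square$

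\medskip
The second condition in (\ref{hyp}) holds for the standardized row sum of any process in $\mathcal G_p$ when $M\le p$. To see this, apply Theorem 3.1(ii) with $B=1$ to a smooth function lying between the indicators of $[x-t,x+t]$ and $[x-2t,x+2t]$. For $t\le1$ this bounds the probability by $Ct+Ct^{-7}p^{-c}$. By monotonicity in $t$, the probability is at most $C(t+p^{-c/8})$ for all $t>0$.

\subsection*{A.3. Proof of Theorem 3.2: sufficiency}

Assume $\Lambda\to0$ and take any sequence of null models. Passing to subsequences, we may assume that $k$ is constant or that $k\to\infty$. We show, respectively,
\begin{equation}\label{limits}
L_k\Rightarrow\chi^2_{k-1},\qquad (L_k-\mu)/M\Rightarrow N(0,2).
\end{equation}
These limits then hold for $L_k^\circ$ along every sequence of designs, since its law does not involve $p$. As the limit laws are continuous, sufficiency follows.

We start from the identity
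\begin{equation}\label{Q}
Q_i-\nu_i=\frac{\nu_i}{n_i}\sum_l(Y_{il}^2-1)-\frac1{n_i}\sum_{l\ne l'}Y_{il}Y_{il'}.
\end{equation}
Its last term is centred and has variance at most 2. Using Theorem 3.1(i), write $Y^2=A+A'$ with $A=Y^21_{\{|R|\le|U|\}}\le4U^2$ and $0\le A'\le4R^2$. Then $\|A\|_3\le C$ and $\E A'^{s/2}\le C\pi_p$. Let $v$ be the pooled variance of any set of groups with $x$ degrees of freedom in total. The inequalities of Chebyshev and of von Bahr and Esseen give
\begin{equation}\label{pool}
v-1=O_P(g(x)),\qquad g(x)=x^{-1/2}\{1+(x^{1-s/4}\pi_p)^{2/s}\},
\end{equation}
where the second term in $g$ accounts for the variables $A'-\E A'$. The function $g$ decreases to zero and $xg(x)^2$ is nondecreasing.

\medskip\noindent\textit{Step 1: constant $k$.}
Here $\nu_2^{1-s/4}\pi_p\to0$, and we may assume $\nu_i/\nu_\bullet\to a_i$. Theorem 3.1 gives $Y\Rightarrow Z$ and $\E A'\to0$. Hence $A\Rightarrow Z^2$ and ${\rm Var}\,A\to2$. If $\nu_i=O(\nu_2)$, the variables $A'-\E A'$ contribute $o_P(\sqrt{\nu_i})$ to (\ref{Q}), and Lyapunov's theorem gives
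\[
W_i:=\sqrt{\nu_i/2}\,(v_i-1)\Rightarrow N(0,1).
\]
If $a_1<1$, this covers every $i$. Expanding (\ref{rep}), we get
\[
L_k=\sum_iW_i^2-\Big(\sum_i\sqrt{a_i}W_i\Big)^2+o_P(1)\Rightarrow\chi^2_{k-1}.
\]
If $a_1=1$, then (\ref{pool}) gives $\sqrt{\nu_2}(v_1-1)=o_P(1)$. Dividing every $v_i$ by $v_1$ leaves $L_k$ unchanged, makes $W_1=0$, and changes the other $W_i$ by $o_P(1)$. The same expansion gives $L_k=\sum_{i\ge2}W_i^2+o_P(1)\Rightarrow\chi^2_{k-1}$.

\medskip\noindent\textit{Step 2: removing the largest group when $k\to\infty$.}
Let $N=\sum_{i\ge2}\nu_i$ and $v_*=\sum_{i\ge2}Q_i/N$. Then
\[
L_k-\sum_{i\ge2}T_i=-N\psi(v_*)+\min_{v>0}\{\nu_1\psi(v_1/v)+N\psi(v_*/v)\}.
\]
Bound the minimum by taking $v=v_1$ or $v=v_*$. When $v_1$ and $v_*$ lie in $[1/2,2]$, this gives
\begin{equation}\label{remove}
\Big|L_k-\sum_{i\ge2}T_i\Big|\le C\{N(v_*-1)^2+(N\wedge\nu_1)(v_1-1)^2\}.
\end{equation}
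By (\ref{pool}), the left side is $O_P(1+(N^{1-s/4}\pi_p)^{4/s})$. Since $\nu_iM\le k+B_i^2$ and $0\le1-s/4<1/2$,
\[
(NM)^{1-s/4}\le k+\sum_{i\ge2}B_i^{2-s/2}\le3\sum_{i\ge2}B_i^{2-s/2}.
\]
Therefore $(N^{1-s/4}\pi_p)^{4/s}\le M(3\Lambda)^{4/s}$, and $(L_k-\mu)/M=\Xi+o_P(1)$.

\medskip\noindent\textit{Step 3: comparison within a group.}
Fix $i\ge2$ and drop the index. Eventually $M\le p$ and $\eta\le M$, where $\eta=\eta_i$. By Theorem 3.1(i), $\E\min(Y^4,BY^2)\le C(1+\eta)$. Thus $Y$ and $Z$ both satisfy (\ref{hyp}).

Replace the arguments of $F(Y_1,\dots,Y_n)$ one at a time by independent standard normal variables. Apply Theorem 3.1(ii) conditionally on the other arguments, and then use the two lemmas. This gives
\[
\E F(Y_1,\dots,Y_n)-\E F(Z_1,\dots,Z_n)=\kappa\sum_{l=1}^nt_l+O(\eta/M),
\]
where $t_l=\E\,\partial_l^3F(Y_1,\dots,Y_{l-1},Z_l,\dots,Z_n)$. We bound $t_l$ by symmetry, in two ways.

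Suppose $\nu\ge M$. Let $\bar y'$ be the mean of the arguments other than the $l$th, and let $Q'$ be their centred sum of squares. As a function of its $l$th argument, $F$ is
\begin{equation}\label{section}
f_l(y)=\Phi\big(Q'+\tfrac\nu n(y-\bar y')^2\big).
\end{equation}
This is even about $\bar y'$, so $\E_Zf_l'''(Z+\bar y')=0$ and $|\E_Zf_l'''(Z)|\le|\bar y'|\,\|f_l^{(4)}\|_\infty$. Since $\E\bar y'^2=1/\nu$, the lemmas give $|t_l|\le C/(M\nu^{3/2})$. Hence $|\kappa\sum t_l|\le CM^{-3/2}\sqrt\eta$.

Suppose $\nu<M$, so that $B=\nu$ and $\eta\le2B$. Since $F(-y)=F(y)$, we have $\E\,\partial_l^3F(Z_1,\dots,Z_n)=0$. Replace $Y_1,\dots,Y_{l-1}$ in $t_l$ one at a time. By (\ref{F}), as a function of one of these arguments, $\partial_l^3F$ has seminorm $[\,\cdot\,]_B$ at most $CB^{-3/2}w(Q')^{11}/(M\nu)$, where $Q'$ now omits two coordinates. By Theorem 3.1(ii), each replacement costs at most
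\[
C(\sqrt{\eta B}+\eta)B^{-3/2}/(M\nu)\le C\sqrt\eta/(M\nu^2).
\]
There are at most $n^2$ replacements in all, so $|\kappa\sum t_l|\le C\eta/M$.

By Lemma A.2, removing the factor $\gamma$ costs $O(k^{-2})$. Summing over the groups and using the Cauchy--Schwarz inequality, we obtain
\[
\sum_{i\ge2}\big|\E e^{-zT_i/M}-\E e^{-zT_i^\circ/M}\big|\le C(\Lambda+\sqrt\Lambda+k^{-1})\to0.
\]
The numbers $\E e^{-zT_i^\circ/M}$ are bounded away from zero by Jensen's inequality. Independence and (\ref{gauss}) now give $\E e^{-z\Xi}\to e^{z^2}$ for every $z>0$.

The tilted laws $e^{-x}\PP(\Xi\in dx)/\E e^{-\Xi}$ thus have moment generating functions that converge near zero. So they converge weakly to the corresponding tilt of $N(0,2)$. Integrating $e^xf(x)$ against them, for continuous $f$ of compact support, gives $\Xi\Rightarrow N(0,2)$. This proves (\ref{limits}). \hfill$\square$

\subsection*{A.4. Proof of Theorem 3.2: necessity}

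If (\ref{main}) fails, then along a subsequence one of the following holds for some $c_1>0$:
\begin{itemize}
\item[(a)] $M\ge c_1p$;
\item[(b)] $\beta\le1$, $M\le p$ and $M\omega_p\ge c_1$;
\item[(c)] $r<4$, $\pi_p\sum_{i\ge2}B_i^{2-r/2}\ge c_1M$ and $\pi_pB_2^{2-r/2}=o(M)$;
\item[(d)] $r<4$ and $\pi_pB_2^{2-r/2}\ge c_1M$.
\end{itemize}

\noindent\textit{Step 1: two families of processes.}
Let $a\sqrt p\ge1$ and $\lambda a^rp^{r/2-1}\le1/2$, so that $\lambda a^2\le1/2$. The \emph{jump model} $(a,\lambda)$ has i.i.d.\ coordinates. Each is the sum of an $N(0,1-\lambda a^2)$ variable and an independent compound Poisson variable with intensity $\lambda/p$ and symmetric jumps $\pm a\sqrt p$. The covariance matrix is the identity. The $r$th moment is bounded, by Rosenthal's inequality, so the process is in $\mathcal G_p$.

Its row sum $Y$ has the law of $Y(1)$, where $Y(u)$ is $\sqrt{1-u\lambda a^2}\,Z$ plus an independent compound Poisson variable with intensity $u\lambda$ and jumps $\pm a$. For $f\in C^4$ with bounded fourth derivative,
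\begin{align}
\frac d{du}\E f(Y(u))&=\frac\lambda2\E\big[f(Y(u)+a)+f(Y(u)-a)-2f(Y(u))-a^2f''(Y(u))\big]\nonumber\\
&=\frac{\lambda a^4}{24}\E f^{(4)}(Y(u)+a\vartheta),\label{jump}
\end{align}
where $\vartheta$ is independent with density $2(1-|x|)^3$ on $[-1,1]$.

For $\beta\le1$ we also use a perturbation by $H_3(x)=x^3-3x$. Examples of this kind appear in Jirak (2026). With standard normal $\varepsilon_t$ and $m$ ranging over the powers of 2 in $[p^{2/3},p]$, the \emph{Hermite model} is
\[
X_t=\varepsilon_t+\sum_mm^{-1/2-\beta}H_3\Big(\frac{\varepsilon_t+\dots+\varepsilon_{t+m-1}}{\sqrt m}\Big).
\]
Here $\delta(j)\le C1_{\{j=0\}}+C\sum_{m>|j|}m^{-1-\beta}\le C(1+|j|)^{-1-\beta}$. Write $\mathbb S_p/\sqrt p=Z+\mathcal H$ with $Z=p^{-1/2}\sum_{t=1}^p\varepsilon_t$. The two terms are uncorrelated, so $\sigma_p^2=1+\E\mathcal H^2\ge1$ and the process is in $\mathcal G_p$. Since the summand of scale $m$ is $m$-dependent, Rosenthal's inequality gives $\|\mathcal H\|_4\le C\sum_mm^{-\beta}\le Cp^{-2\beta/3}$. Thus $\|\mathcal H\|_4^2=o(\omega_p)$.

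For jointly normal standard variables with correlation $\varrho$ we have $\E[H_3(Z')|Z]=\varrho^3H_3(Z)$. Hence $\E[\mathcal H|Z]=d\,H_3(Z)$, where
\[
d=p^{-1/2}\sum_mm^{-1/2-\beta}\sum_{t=1}^p\Big(\frac{\min(m,p-t+1)}{\sqrt{mp}}\Big)^3\asymp\frac1p\sum_mm^{1-\beta}\asymp\omega_p.
\]
The variable $Y$ is symmetric with variance 1. In computing $\E f(Y)-\E f(Z)$ we may therefore subtract from $f$ its cubic Taylor polynomial at 0, after which $|f^{(j)}(y)|\le\|f^{(4)}\|_\infty|y|^{4-j}$ for $j\le4$. We also have $\|Y-Z-\mathcal H\|_4=o(\omega_p)$ and $\E\mathcal Hf'(Z)=d\,\E f^{(4)}(Z)$. Taylor's formula now yields
\begin{equation}\label{herm}
\E f(Y)-\E f(Z)=d\{\E f^{(4)}(Z)+o(1)\|f^{(4)}\|_\infty\}.
\end{equation}

\noindent\textit{Step 2: cases (a), (b) and (c).}
In these cases $k\to\infty$. Fix a small $\epsilon>0$. For each $i\ge2$ use
\begin{itemize}
\item in case (a), the jump model with $a=p^{-1/2}$ and $\lambda=p/2$;
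\item in case (b), the Hermite model;
\item in case (c), the jump model with $a^2=\epsilon B_i$ and $\lambda=\pi_pa^{-r}/2$.
\end{itemize}
Population 1 is i.i.d.\ standard normal in (a) and (c), and follows the Hermite model in (b). Then $H_0$ holds. By (\ref{jump}) and (\ref{herm}), uniformly in $i\ge2$,
\begin{equation}\label{fourth}
\E f(Y_{i1})-\E f(Z)=d_i\{\E f^{(4)}(V_i)+o(1)\|f^{(4)}\|_\infty\}.
\end{equation}
Here $|V_i|\le|V_i'|+\sqrt{\epsilon B_i}$ with $\E V_i'^2=1$, and $d_i$ equals $1/(48p)$, $d$ or $\pi_p(\epsilon B_i)^{2-r/2}/48$, respectively. In each case
\[
\sum_{i\ge2}d_i\ge c_\epsilon M,\qquad \E Y_{i1}^4=3+O(d_i)=o(\nu_i\wedge M).
\]
Condition (\ref{hyp}) holds. For its second part, use $M\le p$ in (b) and the normal component in (a) and (c). By (\ref{Q}), $N\E(v_*-1)^2=o(M)$ and $\nu_1\E(v_1-1)^2=O(1)$. So (\ref{remove}) again gives $(L_k-\mu)/M=\Xi+o_P(1)$.

Let $z\in\{1,2\}$, drop the index $i$, and replace the arguments of $F$ one at a time using (\ref{fourth}), with $V$ independent of the other arguments. With $x=(\nu/n)(V-\bar y')^2$ and $q=Q'+x$, differentiation of (\ref{section}) gives
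\[
f_l^{(4)}(V)=(\nu/n)^2\{12\Phi''(q)+48x\Phi'''(q)+16x^2\Phi^{(4)}(q)\}.
\]
We have $\E Q'=\nu-1$, ${\rm Var}\,Q'=o(B^2)$ and $B\to\infty$. Hence, with probability tending to one uniformly in $i$ and $l$, we have $x\le2\epsilon B$ and $|q-\nu|\le3\epsilon B$. On this event $\gamma(kq/\nu)=1$ and
\[
\phi=O(\epsilon^2),\qquad M\nu\phi'^2=O(\epsilon^2),\qquad M\nu\phi''=1+O(\epsilon).
\]
Together with (\ref{Phi}), this gives $M\nu f_l^{(4)}(V)=-12z+O(\epsilon)+o(1)$. The complementary event contributes $o(1)$ to the expectation, by (\ref{F}), Lemma A.2 and the Cauchy--Schwarz inequality. For small enough $\epsilon$ we conclude that eventually
\[
\E e^{-zT_i/M}\le\E e^{-zT_i^\circ/M}\{1-6d_i/M+O(k^{-2})\},\qquad i\ge2.
\]
Taking the product gives $\limsup\E e^{-z\Xi}\le e^{z^2-6c_\epsilon}$ for $z=1,2$. The bound at $z=2$ makes $e^{-\Xi}$ uniformly integrable. The bound at $z=1$ then rules out $\Xi\Rightarrow N(0,2)$. Since $L_k^\circ$ satisfies (\ref{limits}), $d_K(L_k,L_k^\circ)$ does not tend to zero.

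\medskip\noindent\textit{Step 3: case (d).}
Since $\pi_p\to0$ and $B_2^{2-r/2}\le\nu_2$, we have $\nu_2/M\to\infty$, and eventually $B_2^2=\nu_2M$. Fix a large $A$ and put $\theta=c_1A^{-r/2}/2$. Give population 2 the jump model with $a^2=AB_2$ and $\lambda=\theta/n_2$. This is admissible, since
\[
\lambda a^rp^{r/2-1}=\frac{c_1B_2^{r/2}}{2n_2\pi_p}\le\frac{B_2^2}{2n_2M}\le\frac12.
\]
Let the other populations be i.i.d.\ standard normal. Let $L'$ be the statistic of groups $3,\dots,k$, with $L'=0$ if $k\le3$. From the minimum in (\ref{rep}) and $\nu_1\ge\nu_2$,
\begin{equation}\label{two}
L_k\ge L'+\nu_2\log\frac{(v_1+v_2)^2}{4v_1v_2}\ge L'+\nu_2\Big(\frac{v_1-v_2}{v_1+v_2}\Big)^2.
\end{equation}

With probability $\theta e^{-\theta}$, sample 2 contains exactly one jump. Condition on this event, and note that $a^2/n_2\to0$. The jump adds $a^2/n_2$ to the mean of $v_2$, while the normal part has variance $1-\theta a^2/n_2$. Hence $v_1,v_2\to1$ in probability, and
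\[
\sqrt{\nu_2}(v_2-v_1)=(1-\theta+o(1))A\sqrt M+W,\qquad\E W^2\le4+o(1).
\]
Both $L'$ and $L_k^\circ$ have mean $\mu+O(1)$ and variance $O(M^2)$. For large $A$, Chebyshev's inequality therefore gives, eventually,
\[
\PP(L_k>\mu+A^2M/10)\ge\tfrac12\theta e^{-\theta}\ge cA^{-r/2},\qquad
\PP(L_k^\circ>\mu+A^2M/10)\le CA^{-4},
\]
with $c$ and $C$ independent of $A$. For large $A$ the first bound exceeds the second, so $d_K(L_k,L_k^\circ)$ does not tend to zero. \hfill$\square$

\subsection*{A.5. Proofs of Corollaries 3.1 and 3.2}

\textit{Corollary 3.1.} The class $\mathcal G_p$ contains normal white noise. By the triangle inequality and Theorem 3.2, the convergence in (i) holds exactly when (\ref{main}) holds and $d_K(L_k^\circ,\chi^2_{k-1})\to0$. The same is true of (ii) with $\rho L_k^\circ$. Note that $\rho\to1$.

Pass to subsequences. For constant $k$, both normal-theory approximations hold, and so do both conditions on the $\nu_i$. For $k\to\infty$, (\ref{limits}) shows that the approximations hold exactly when $\mu-(k-1)=o(M)$ and $\mu-(k-1)/\rho=o(M)$, respectively. By (\ref{mean}), these two differences equal
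\[
\big(\tfrac13+o(1)\big)\sum_i\nu_i^{-1}+O(1)\qquad\text{and}\qquad-\big(\tfrac2{15}+o(1)\big)\sum_i\nu_i^{-3}+O(1).
\]
This proves the corollary. \hfill$\square$

\medskip\noindent
\textit{Corollary 3.2.} Step 1 of A.3 remains valid with $\pi_p$ replaced by the largest of the $k$ values of $\E|R|^s$. It then needs only $\nu_2^{1-s/4}\E|R|^s\to0$. By Theorem 3.1(i), this holds if $r\ge4$, and also if $r<4$ under (\ref{fixed}).

Suppose that (\ref{fixed}) fails. We select designs recursively, with $(p,n_2)=(p_j,m_j)$, and put
\[
\lambda_j=\frac1{jm_jp_j},\qquad A_j^2=j^2p_j\sqrt{m_j}.
\]
Since $p\to\infty$, $n_2\to\infty$ and $\liminf p^{r/2-1}n_2^{r/4-1}=0$, we can arrange that $A_j$ increases, $\lambda_1\le1/2$, $\lambda_{j+1}\le\lambda_j/2$, and
\[
\lambda_jA_j^r=j^{r-1}p_j^{r/2-1}m_j^{r/4-1}\le2^{-j},\qquad p_j\ge\sum_{h<j}\lambda_hA_h^4.
\]
Let $J$ take each of the values $\pm A_j$ with probability $\lambda_j/2$, and the value 0 otherwise. Population 2 has i.i.d.\ coordinates distributed as $Z+J$, with $Z$ and $J$ independent. They have a finite $r$th moment; call their variance $\sigma^2$. The other populations are i.i.d.\ $N(0,\sigma^2)$.

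At design $j$, with probability at least $1-2/j$, sample 2 is unchanged when $J$ is replaced by $J1_{\{|J|<A_j\}}$. After this replacement the coordinates have variance at most $\sigma^2-j/\sqrt{m_j}$, and $\mathbb S_p/\sqrt p$ has a bounded fourth moment. Therefore
\[
v_2\le1-\frac j{\sigma^2\sqrt{m_j}}+O_P(m_j^{-1/2}),\qquad v_1=1+O_P(m_j^{-1/2}).
\]
By (\ref{two}), $L_k\to\infty$ in probability along these designs. \hfill$\square$

\end{document}
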